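\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Aadv}{\mathcal{A}_{\mathrm{adv}}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\hrisk}{\widehat{\mathrm{risk}}}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Seed Trellises: Certifying Policies against Every Precommitted Attack\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
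\maketitle

\begin{abstract}
A robustness certificate for a deployed policy should cover every admissible attack. Existing simulation-based certificates instead average over an attack law, shrink with the number of attacked steps, or grid the state space. We avoid all three when the dynamics contain nondegenerate Gaussian noise and the simulator can reuse its random numbers. Our procedure runs all attacks against one seed and merges nearby runs while nearly preserving the law of each. It returns two-sided bounds on the risk of every precommitted attack, and hence on the whole cardinality--magnitude robustness frontier. Validity requires no stability and no continuity in the state. If some feedback can make the plant contract, then for \emph{every} measurable policy the number of queries is polynomial in the horizon and quasi-polynomial in a signal-to-noise ratio, for fixed action dimension and contraction rate. The state dimension does not appear, and the feedback need not be known. We prove that the exponent is optimal, including its leading constant. A variant runs in quasi-polynomial time and matches every common barrier certificate up to a chosen slack. Finally, a procedure that shares randomness only between a nominal run and one attacked run needs exponentially many queries on systems where ours needs polynomially many.
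\end{abstract}

\section{Introduction}

A policy that controls a physical system can be attacked through its actuators. An adversary who alters $K$ of the $T$ commands in an episode, each by at most $b$, has exponentially many plans to choose from. The operator needs a guarantee that covers all of them, and often has only a simulator of the closed loop.

Taheri, Ganguly, K\v{r}et\'insk\'y and Zamani formalize this task in FoSeRL \cite{foserl}. They compare an attacked episode with the unattacked episode driven by the same random numbers. For every precommitted attack, the loss should exceed a tolerance $\alpha$ with probability at most $1-\rho$. The largest admissible $b$, as a function of $K$, is the robustness frontier. As those authors point out, their method does not determine this frontier. Its barrier conditions are sufficient but not necessary, and its finite-sample guarantee is an average over a declared law of attacks.

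We determine the frontier by sharing one seed among \emph{all} attacks. Over all seeds, the states of a noisy system fill a region of full dimension. For a single seed, the states that an attacker can reach often form a thin set. A finite graph, which we call a seed trellis, can then carry every attack at once. Merging nearby states would normally require a trusted bound on how errors grow. We instead absorb each merge into the noise of the same step, so there is no state error to propagate.

\paragraph{Contributions.}
\textbf{\textit{(i)}} We bound the risk of all precommitted attacks simultaneously, from both sides, for an unchanged and possibly discontinuous policy (Theorems~\ref{thm:trellis} and~\ref{thm:main}). If the loop has $d$ determining modes of amplitude $A$ and decay rate $\lambda$, the number of simulator queries is
\[
T^{\,n_a+3+o(1)}\quad\text{as }T\to\infty,
\qquad
\exp\Big((1+o(1))\frac{d}{2\lambda}\ln^2\frac As\Big)\quad\text{as }A/s\to\infty .
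\]
Here $n_a$ is the action dimension and $s$ is a noise scale chosen from nominal rollouts. Every policy on an incrementally stabilizable plant has $d=n_a$, whatever the state dimension.
\textbf{\textit{(ii)}} We give a sound test, with quasi-polynomial running time on the same class, that succeeds up to slack whenever any barrier of the kind used in \cite{foserl} exists (Theorem~\ref{thm:time}).
\textbf{\textit{(iii)}} We show that the constant $d/(2\lambda)$ is optimal (Theorem~\ref{thm:lower}). We also show that the query interface of FoSeRL needs $2^{\Omega(K)}$ queries, even when it is given a correct barrier (Theorem~\ref{thm:pairs}).

\paragraph{Related work.}
Policy smoothing and its extensions give worst-case guarantees from nominal rollouts \cite{kumar,crop,li}. With $N$ rollouts and Gaussian noise of level $\sigma$, the certified per-step radius is $O(\sigma\sqrt{\ln N/K})$, so a fixed radius costs $e^{\Omega(K)}$ rollouts. Grid abstractions \cite{abate10} and their data-driven versions \cite{survey} have size exponential in the state dimension. This remains true of recent factored abstractions, which also need known Lipschitz constants in the state \cite{nazeri}. Path-complete supermartingales reduce the conservatism of common barriers against open-loop adversaries, using a model \cite{pathcomplete}. The closest dimension-free construction is that of Zamani, Tkachev and Abate \cite{zta}, who use input histories as abstract states. Their guarantee relies on known incremental stability of the system being abstracted. Our closed loop need not be stable, and its structure affects only the cost.

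The ingredients are classical. Fixing seeds to evaluate many controllers is the idea of PEGASUS \cite{pegasus}, and Theorem~\ref{thm:time} uses sampled dynamic programming \cite{rust,kmn}. Absorbing abstraction error into Gaussian noise appears in \cite{compensator}. Our merging step is correlated rejection sampling \cite{kt,harsha}, related to the couplers of perfect simulation \cite{murdoch}. Definition~\ref{def:modes} is a form of incremental detectability \cite{sontag} and of determining modes \cite{foias}, and squared-logarithmic entropy bounds are familiar for driven attractors \cite{chepyzhov}. One lower bound uses the birthday argument from Simon's problem \cite{simon}. To our knowledge, the resulting certificate, its sharp query exponent and the separation between the two interfaces are new.

\section{Problem Formulation}

Proofs are in Appendix~\ref{app:proofs}. Unmarked norms are Euclidean. Fix a largest magnitude $b>0$, and let $\BB:=\{a\in\R^{n_a}:\|a\|_p\le b\}$. Under perturbations $a_t\in\BB$, the closed loop evolves as
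\begin{equation}
x_{t+1}=g_t(x_t,a_t,\xi_t)+\sigma\zeta_t,\qquad \zeta_t\sim\cN(0,I_{n_s}),\qquad 0\le t<T,
\label{eq:dyn}
\end{equation}
and earns the reward $r_t(x_t,a_t,\xi_t)$, which includes any discount factor. The measurable maps $g_t,r_t$ contain the plant and the fixed policy. The variable $\xi_t$ collects all other randomness and has an arbitrary law. The variables $x_0,\xi_t,\zeta_t$ are independent. A run that leaves a known operating region $\cS\subseteq\R^{n_s}$ is frozen and earns nothing further.

\begin{assumption}[Noise floor and seed access]
\label{ass:noise}
The level $\sigma>0$ is known. We can sample $x_0$ and $\xi_t$ and reuse the samples. A query $(t,x,a,\xi)$ returns $g_t(x,a,\xi)$ and $r_t(x,a,\xi)$.
\end{assumption}

\begin{assumption}[Regularity in the action]
\label{ass:lip}
For a known $\Lambda>0$, the maps $a\mapsto g_t(x,a,\xi)$ and $a\mapsto r_t(x,a,\xi)$ are $\Lambda$-Lipschitz on $(\BB,\|\cdot\|_p)$.
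\end{assumption}

In \cite{foserl} the executed action is $u=\Pi(\pi(x,\xi)+a)$, where $\Pi$ projects onto a closed convex action set. Assumption~\ref{ass:lip} therefore holds for every policy $\pi$ once the plant and the reward are Lipschitz in $u$.

\begin{definition}[Paired risk \cite{foserl}]
Let $R(a)$ be the total reward under $a\in\BB^T$. Put $D(a):=R(0)-R(a)$, where both runs use the same $x_0,\xi,\zeta$, and
\[
\risk(a,\alpha):=\Prob\big(D(a)>\alpha\big).
\]
For $b'\le b$, the class $\Aadv(K,b')$ consists of the sequences with at most $K$ nonzero entries, each of $\ell_p$ norm at most $b'$.
\end{definition}

\begin{problem}[Robustness frontier \cite{foserl}]
\label{prob}
From simulator queries, determine the supremum $b^*_{\alpha,\rho}(K)$ of those $b'\in[0,b]$ for which $\risk(a,\alpha)\le1-\rho$ for all $a\in\Aadv(K,b')$. We set $\sup\varnothing:=0$.
\end{problem}

The next property governs the cost of our solution. It plays no part in its validity.

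\begin{definition}[Determining modes]
\label{def:modes}
The loop has \emph{$d$ determining modes} with parameters $(\lambda,A,\Delta)$, $\lambda>0$, if the following holds. There are a norm $\|\cdot\|_*\ge\|\cdot\|$ in which $\cS$ has diameter at most $\Delta$, and maps $\psi_t$ into the ball of radius $A$ in $\R^d$, such that
\begin{equation}
\|g_t(x,a,\xi)-g_t(x',a',\xi)\|_*
\le e^{-\lambda}\|x-x'\|_*+\|\psi_t(x,a,\xi)-\psi_t(x',a',\xi)\|
\label{eq:modes}
\end{equation}
for all $t,\xi$, all $x,x'\in\cS$ and all $a,a'\in\BB$. The maps $\psi_t$ may be discontinuous.
\end{definition}

The main example is \emph{any policy on an incrementally stabilizable plant}. Let $g_t=G(x,u,\xi)$, with bounded actions and bounded $\cS$. Suppose that some bounded feedback $k$ satisfies
\[
\|G(x,k(x)+v,\xi)-G(x',k(x')+v',\xi)\|_*\le e^{-\lambda}\|x-x'\|_*+c\|v-v'\| .
\]
Then $\psi_t:=c\,(u-k(x))$ gives \eqref{eq:modes} with $d=n_a$, for every deployed policy. The feedback $k$ is never executed and need not respect the action limits. Every stabilizable linear plant qualifies, with a linear $k$ and a quadratic Lyapunov norm. The deployed loop itself may be multistable or chaotic.

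\section{Methodology}

We first separate the randomness that all runs share from the randomness that we use for merging.

\begin{definition}[Seed and jitter]
\label{def:seed}
Fix $s\in(0,\sigma]$. Write $\sigma\zeta_t=n_t+s\zeta'_t$, with independent $n_t\sim\cN(0,(\sigma^2-s^2)I)$ and $\zeta'_t\sim\cN(0,I)$. The \emph{seed} is $\theta:=(x_0,(\xi_t),(n_t))$, and $\zeta'$ is the \emph{private noise}. Let $\widetilde R$ be the nominal return under the same seed and an independent copy of the private noise. For $\eta>0$, the \emph{jitter} is
\[
J=J(s,\eta):=\Prob\big(|R(0)-\widetilde R|>\eta\big).
\]
\end{definition}

Jitter involves no attack, so nominal rollouts estimate it. It can always be made small.

\begin{lemma}[Choice of the private scale]
\label{lem:jitter}
For every loop and every $\eta>0$, we have $J(s,\eta)\to0$ as $s\to0$. If $R(0)$ agrees, outside an event of probability $\epsilon'$, with a function that is $\Lambda_R$-Lipschitz in $(\sigma\zeta_t)_{t<T}$, then $J(s,\eta)\le2\epsilon'+2(s\Lambda_R/\eta)^2$.
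\end{lemma}

Fix $s$, $\eta$, an accuracy $\epsilon\in(0,1)$ and an integer block length $L\ge3$. Set
\begin{equation}
\nu:=\frac1{2L^5},\qquad
\tau:=\frac{\nu\epsilon}T,\qquad
h:=\frac{s\nu}{\sqrt{8\ln(1/\tau)}},\qquad
\delta:=\min\Big\{\frac{s\epsilon}{2\Lambda\sqrt T},\frac\eta{\Lambda T}\Big\}.
\label{eq:par}
\end{equation}
Let $C\ge0$ be the least integer with $L^{4(C+1)}\ge8T/\epsilon$. Let $\BB_\delta\subset\BB$ be a $\delta$-net in $\ell_p$ that contains $0$ and has size $m\le(1+2b/\delta)^{n_a}$. For $a\in\BB^T$, let $\bar a$ round each entry to a nearest point of $\BB_\delta$.

\begin{definition}[Seed trellis]
\label{def:trellis}
Draw a seed $\theta$. For $t<T$ and $0\le j\le C$, independently draw $\zeta_{t,j}\sim\cN(0,I)$ and $U_{t,j}\sim\mathrm{Unif}[0,1]$. A node is a state with a counter, and layer $0$ is the single node $(x_0,0)$. Layer $t+1$ is built as follows.
\begin{enumerate}
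\item \emph{Expand.} For each node $(x,c)$ of layer $t$ with $x\in\cS$ and each $a\in\BB_\delta$, query $\mu=g_t(x,a,\xi_t)$ and the reward.
\item \emph{Cluster.} For each counter value $c$ separately, scan the values $\mu$ in a fixed order. Keep a value as a center if it is farther than $h$ from all centers kept so far. Assign each $\mu$ to the first center $\bar\mu$ within distance $h$.
\item \emph{Spawn.} A center $\bar\mu$ with counter $c$ has the children $(\bar\mu+n_t+s\zeta_{t,j},\,c+j)$ for $0\le j\le C-c$. If $L$ divides $t+1$, their counters are reset to $0$.
\item \emph{Route.} Put $y:=(\mu-\bar\mu)/s$. The edge labelled $a$ out of $(x,c)$ leads to the child of $\bar\mu$ with the least index $j$ such that
\begin{equation}
U_{t,j}\le\exp\big(\langle y,\zeta_{t,j}\rangle-\tfrac12\|y\|^2-\nu\big).
\label{eq:accept}
\end{equation}
If no $j\le C-c$ qualifies, the edge aborts.
\end{enumerate}
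Each $a\in\BB_\delta^T$ traces one path. Its total reward is $\widehat R(a)$, with $\widehat R(a):=-\infty$ if the path aborts.
\end{definition}

The rejection step corrects the bias caused by clustering. This allows $h$ to lie within a polylogarithmic factor of $s$. The counters limit the number of noise histories that coexist in a layer.

\begin{theorem}[Fidelity and width]
\label{thm:trellis}
\textup{(a)} For every loop \eqref{eq:dyn}, every seed $\theta$ and every $a\in\BB_\delta^T$, the conditional laws given $\theta$ of the trellis state path and of the true state path are within total variation $\epsilon/4$.

\textup{(b)} Suppose the loop has $d$ determining modes and $e^{-\lambda L}\Delta\le h/2$. Then every layer has at most $W:=(8T/\epsilon)\,e^{H(L,h)}$ nodes, where
\begin{equation}
H(L,h):=d\Big(\frac{\ln^2Y}{2\lambda}+\frac2\lambda+\ln(2Y)\Big),
\qquad Y:=1+\frac{8LA}h .
\label{eq:H}
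\end{equation}
\end{theorem}

\section{Data-Driven Worst-Case Certification}

\subsection{Certifying the Frontier}

A precommitted attack cannot depend on the seed, so one sample of trellises serves all attacks. Fix $\beta\in(0,1)$ and build
\[
N:=\big\lceil8\epsilon^{-2}\ln(4m^T/\beta)\big\rceil
\]
independent trellises. On the seed of trellis $i$, simulate two nominal episodes with fresh private noises, and call their returns $R_i,R_i'$. Output
\[
\hrisk(a,\alpha):=\frac1N\sum_{i=1}^N\mathbf 1\{R_i-\widehat R_i(\bar a)>\alpha\},
\qquad
\widehat J:=\frac1N\sum_{i=1}^N\mathbf 1\{|R_i-R_i'|>\eta\}.
\]

\begin{theorem}[Worst-case certificate]
\label{thm:main}
Under Assumptions~\ref{ass:noise} and~\ref{ass:lip}, with probability at least $1-\beta$, we have $|\widehat J-J|\le\epsilon/4$ and, simultaneously for all $a\in\BB^T$ and $\alpha\in\R$,
\begin{equation}
\risk(a,\alpha+2\eta)-\widehat J-\epsilon\ \le\ \hrisk(a,\alpha)\ \le\ \risk(a,\alpha-2\eta)+\widehat J+\epsilon .
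\label{eq:main}
\end{equation}
Under the hypotheses of Theorem~\ref{thm:trellis}\textup{(b)}, the procedure makes at most $NT(mW+2)$ queries.
\end{theorem}

This solves Problem~\ref{prob} up to slack. Accept a budget $(K,b')$ when
\[
\max_{a\in\Aadv(K,b')}\hrisk(a,\alpha-2\eta)+\widehat J+\epsilon\le1-\rho ,
\]
and let $\hat b_{\alpha,\rho}(K)$ be the supremum of the accepted magnitudes. This step needs no further queries. By \eqref{eq:main}, on one event of probability at least $1-\beta$,
\[
b^*_{\alpha-4\eta,\ \rho+2\epsilon+2\widehat J}(K)\ \le\ \hat b_{\alpha,\rho}(K)\ \le\ b^*_{\alpha,\rho}(K)
\qquad\text{for all }K,\alpha,\rho .
\]

\paragraph{Query cost.}
Let $T$ and $\Delta$ grow with the other parameters fixed. We can take $L=O(\ln\Delta+\ln\ln T)$. Then $N=O(T\ln T)$ and $m=O(T^{n_a})$, so the number of queries is at most
\[
T^{\,n_a+3}\exp\big(O\big((\ln\ln(T\Delta))^2\big)\big).
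\]
As $A/s$ grows, with $\Delta/s$ and $m$ polynomial in $A/s$, the logarithm of the bound is $(1+o(1))\frac d{2\lambda}\ln^2(A/s)$. The procedure is not told $d$, $\psi_t$ or the norm $\|\cdot\|_*$. The block length affects only the cost, so several values can be run in parallel with $\beta$ split among them.

\paragraph{The private scale.}
By Lemma~\ref{lem:jitter}, a constant $s$ suffices when $\eta$ is proportional to the nominal sensitivity $\Lambda_R$. An inverse-polynomial $s$, and hence quasi-polynomial cost, suffices when $\Lambda_R/\eta$ is polynomial. Jitter arises only from pairing. If the baseline $R(0)$ is replaced by a constant, as in smoothing certificates for the attacked return, the same proof gives \eqref{eq:main} with $s=\sigma$ and no jitter term.

\subsection{Matching Every Common Barrier}

The maximization over attacks above is finite, but it may take exponential time. If one asks only for the strength of the best barrier, it can be avoided.

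We recall the notion from \cite{foserl}. Let $\hat x_t$ consist of the two synchronously coupled states and their running reward gap $z_t$. A \emph{common barrier} for $(K,b,\alpha,\rho)$ is a measurable function $B\ge0$, with constants $b_1,b_2,b_3>0$ and $\kappa\in(0,1]$, that satisfies four conditions:
\begin{itemize}
\item $B(\cdot,0)\le b_1$ on the initial states;
\item $B(\cdot,T)\ge b_2$ wherever $z>\alpha$;
\item for each $a\in\Aadv(K,b)$ and each $\hat x$ in the support of $\hat x_t$ under $a$, the expected value of $B(\cdot,t+1)$ after one step from $\hat x$ with perturbation $a_t$ is at most $\kappa B(\hat x,t)+b_3$;
\item $b_1\kappa^T+b_3\sum_{j<T}\kappa^j\le b_2(1-\rho)$.
\end{itemize}

\begin{theorem}[Certification without barrier search]
\label{thm:time}
Let Assumptions~\ref{ass:noise} and~\ref{ass:lip} hold, and let $|r_t|\le r_{\max}$. Given $K$ and $\alpha$, a randomized procedure outputs a number $\widehat V$ such that, with probability at least $1-\beta$:
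\begin{enumerate}
\item[\textup{(a)}] $\risk(a,\alpha+5\eta)\le\widehat V+J+\epsilon$ for every $a\in\Aadv(K,b)$;
\item[\textup{(b)}] $\widehat V\le1-\rho+J+\epsilon$ whenever a common barrier for $(K,b,\alpha,\rho)$ exists.
\end{enumerate}
On loops with $d$ determining modes, for fixed $d,\lambda,n_a$, it uses $n_s\exp(O(\ln^2\Gamma))$ queries and arithmetic operations, where
\[
\Gamma:=\frac T{\epsilon\beta}\Big(2+\frac{A+\Delta+\Lambda b}s+\frac{\Lambda b+r_{\max}}\eta\Big).
\]
\end{theorem}

\section{Lower Bounds}

\paragraph{The exponent.}
Fix $d$ and $\lambda$, and normalize $s=1$. For $1\le\sigma\le A$, consider the loops with noise level $\sigma$, with $d$ determining modes of parameters $(\lambda,A,2A^2)$, and with
\[
n_a=d,\quad p=2,\quad b=A,\quad \Lambda=1,\quad T=\lfloor\lambda^{-1}\ln A\rfloor+1,\quad J(1,1/8)\le0.01 .
\]
Let $Q^*(A,\sigma)$ be the least number of queries with which some procedure distinguishes, on this class and with error probability at most $0.1$, between
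\[
\sup_a\risk(a,0)\le0.3\qquad\text{and}\qquad\sup_a\risk(a,1/2)\ge0.45 .
\]

\begin{theorem}[Optimal query exponent]
\label{thm:lower}
As $A\to\infty$,
\[
\ln Q^*(A,1)=(1+o(1))\frac d{2\lambda}\ln^2A .
\]
Moreover, uniformly in $1\le\sigma\le A$,
\[
(1-o(1))\frac d{4\lambda}\ln^2A\ \le\ \ln Q^*(A,\sigma)\ \le\ (1+o(1))\frac d{2\lambda}\ln^2A .
\]
Both lower bounds hold for known stable linear dynamics, with only the reward unknown.
\end{theorem}

The second statement shows that $s$ cannot be replaced by $\sigma$ in the cost of paired certification.

\paragraph{The interface.}
A \emph{pair query} submits a time, two states and a perturbation $a$. The simulator draws a fresh hidden $(\xi,\zeta)$, advances the first state with perturbation $0$ and the second with $a$, and returns both successors and rewards. The rollouts and successor queries of FoSeRL are of this form.

\begin{theorem}[Nominal--attacked pairs do not suffice]
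\label{thm:pairs}
For every $K\ge4$ there are a loop $\cM_0$ and a finite family $\mathcal F$ of loops, all with $T=K+1$, $n_s=4K$, $n_a=b=1$ and two determining modes, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] In $\cM_0$ every attack has $D=0$. In each member of $\mathcal F$, some $a\in\Aadv(K,1)$ has $\Prob(D(a)=1)\ge0.9$.
\item[\textup{(b)}] Theorem~\ref{thm:main} distinguishes the two cases with $K^{O(1)}$ queries.
\item[\textup{(c)}] If a procedure makes at most $2^K/10$ pair queries and accepts $\cM_0$ with probability at least $0.9$, then it accepts some member of $\mathcal F$ with probability at least $0.75$.
\end{enumerate}
\end{theorem}

The loop $\cM_0$ is fixed. Part (c) therefore also covers procedures that are given its full description or a barrier for it.

\section{Discussion}

\paragraph{Validity and cost are separate.}
A Lipschitz constant in the state, or a contraction estimate, is hard to establish for a black-box loop. A wrong value invalidates any certificate that relies on it. Here the only trusted constants are the noise level and the sensitivity to the action. If the loop lacks low-dimensional structure, the trellis grows, which the user can see, and \eqref{eq:main} still holds.

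\paragraph{Limitations.}
The Gaussian term must act on every state coordinate. The benchmarks of \cite{foserl} have degenerate or no per-step noise, so they are not covered as they stand. By Theorem~\ref{thm:lower}, no bound can be uniform as the noise floor vanishes. A chaotic nominal return can force an exponentially small $s$ in the paired problem. The parameters $A$ and $\lambda$ can deteriorate with the dimension for poorly controllable plants. We have not optimized the polynomial factors, and we report no experiments.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:jitter}}

Condition on $(x_0,\xi)$. The two nominal returns are values of one measurable function at two standard Gaussian vectors, whose difference tends to zero in probability as $s\to0$. By Lusin's theorem, this function agrees with a compactly supported continuous function outside a set of arbitrarily small Gaussian measure. The conditional jitter therefore tends to zero, and dominated convergence gives the first claim.

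For the second claim, condition on $\theta$. The Lipschitz function is $s\Lambda_R$-Lipschitz in $\zeta'$, so the Gaussian Poincar\'e inequality bounds its conditional variance by $s^2\Lambda_R^2$. Apply Chebyshev's inequality to the difference of two conditionally independent copies, and add the two exceptional events. \qed

\subsection{An entropy bound}

\begin{lemma}
\label{lem:entropy}
Suppose the loop has $d$ determining modes, and let $L\ge1$ and $h>0$ satisfy $e^{-\lambda L}\Delta\le h/2$. Fix $t$ and put $t_0:=\max\{0,t-L+1\}$. Fix $\xi_{t_0},\dots,\xi_t$ and vectors $w_{t_0},\dots,w_{t-1}$. Consider all sequences
\[
x_{i+1}=g_i(x_i,a_i,\xi_i)+w_i,\qquad x_{t_0},\dots,x_t\in\cS,\qquad a_{t_0},\dots,a_t\in\BB,
\]
where $x_0$ is fixed if $t<L-1$. Then any set of resulting values $g_t(x_t,a_t,\xi_t)$ with pairwise distances greater than $h$ has at most $e^{H(L,h)}$ elements.
\end{lemma}

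\begin{proof}
Write $v_i:=\psi_i(x_i,a_i,\xi_i)$. For two sequences with final values $\mu,\mu'$, the vectors $w_i$ cancel, and iterating \eqref{eq:modes} gives
\[
\|\mu-\mu'\|\le e^{-\lambda(t-t_0+1)}\|x_{t_0}-x'_{t_0}\|_*
+\sum_{i=0}^{t-t_0}e^{-\lambda i}\|v_{t-i}-v'_{t-i}\| .
\]
The first term vanishes if $t<L-1$ and is at most $h/2$ otherwise.

By the volume bound, the ball of radius $A$ in $\R^d$ has a partition into at most $(1+Ye^{-\lambda i})^d$ cells of diameter at most $he^{\lambda i}/(2L)$. If $v_{t-i}$ and $v'_{t-i}$ share a cell of the $i$th partition for every $i$, then $\|\mu-\mu'\|\le h$. The logarithm of the size of a separated set is therefore at most
\[
d\sum_{i\ge0}\ln(1+Ye^{-\lambda i})
\le d\ln(1+Y)+\frac d\lambda\int_0^Y\frac{\ln(1+y)}y\,dy .
\]
Use $\ln(1+y)\le y$ on $[0,1]$ and $\ln(1+y)\le\ln y+1/y$ on $[1,Y]$. The integral is then at most $\frac12\ln^2Y+2$, which gives \eqref{eq:H}.
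\end{proof}

\subsection{Proof of Theorem~\ref{thm:trellis}}

\paragraph{One trial.}
Let $\|y\|\le h/s$, and let $\ell(\zeta):=\exp(\langle y,\zeta\rangle-\|y\|^2/2)$ be the density of $\cN(y,I)$ with respect to $\cN(0,I)$. A trial \eqref{eq:accept} succeeds with probability $Z:=\E\min\{1,e^{-\nu}\ell(\zeta)\}$. For a standard normal scalar $\gamma$, a change of measure gives
\[
Z\ge e^{-\nu}\,\E\big[\ell\,\mathbf 1\{\ell\le e^\nu\}\big]
=e^{-\nu}\,\Prob\big(\|y\|\gamma+\tfrac12\|y\|^2\le\nu\big).
\]
Since $\|y\|^2\le\nu$, the complementary probability is at most $\exp(-\nu^2/(8\|y\|^2))\le\tau$. Hence
\begin{equation}
Z\ge e^{-\nu}(1-\tau),\qquad 1-Z\le\nu+\tau\le L^{-5}.
\label{eq:Z}
\end{equation}

\paragraph{Part (a).}
Fix $\theta$ and $a$. Condition on all draws $\zeta_{i,j},U_{i,j}$ with $i<t$. They determine layer $t$, its clusters and the current node of the path, and the trials at time $t$ are independent of them. The accepted candidate has a sub-probability density, with respect to $\cN(0,I)$, of at most
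\[
\sum_{j\ge0}(1-Z)^j\min\{1,e^{-\nu}\ell\}\le\frac{e^{-\nu}\ell}Z\le\frac{\ell}{1-\tau}.
\]
Since $\bar\mu+sy=\mu$, the law of the next state, on the event of no abort, is dominated by
\[
(1-\tau)^{-1}\,\cN\big(g_t(x_t,a_t,\xi_t)+n_t,\ s^2I\big).
\]
This Gaussian is the true transition law given $\theta$, and it does not depend on the clustering. By backward induction on $t$, every measurable set $E$ of state paths satisfies
\[
\Prob(\text{no abort, trellis path}\in E\mid\theta)\le(1-\tau)^{-T}\,\Prob(\text{true path}\in E\mid\theta).
\]
The total variation distance is thus at most $\Prob(\text{abort}\mid\theta)+(1-\tau)^{-T}-1$. Since $T\tau=\nu\epsilon\le\epsilon/486$, we have $(1-\tau)^{-T}-1\le\epsilon/8$.

The path aborts only if it suffers $C+1$ rejections within one block of $L$ steps. There are at most $L^{C+1}$ possible lists of the times of these rejections, and each list determines which trials were rejected. By \eqref{eq:Z}, each such trial is rejected with probability at most $L^{-5}$, given all earlier draws. There are at most $T$ blocks, so
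\[
\Prob(\text{abort}\mid\theta)\le TL^{-4(C+1)}\le\epsilon/8 .
\]

\paragraph{Part (b).}
Every center is itself a queried value, obtained from a node with the same counter. Tracing back, each center created at time $t$ equals $g_t(x_t,a_t,\xi_t)$ for a sequence in $\cS$ of the exact form
\[
x_{i+1}=g_i(x_i,a_i,\xi_i)+n_i+s\zeta_{i,j_i},
\]
whose indices $j_i$ sum to at most $C$ in each block. In particular, no clustering error enters this sequence.

The times $t_0,\dots,t-1$ of Lemma~\ref{lem:entropy} meet at most two blocks. They therefore carry at most $\binom{L+2C}{2C}\le(L+1)^{2C}$ index patterns. Centers with the same counter are more than $h$ apart, so Lemma~\ref{lem:entropy} allows at most $e^{H(L,h)}$ centers for each counter and pattern. There are $C+1$ counters, and each center has at most $C+1$ children. Finally,
\[
(C+1)^2(L+1)^{2C}\le\big(2(L+1)\big)^{2C}\le L^{4C}\le8T/\epsilon ,
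\]
by $L\ge3$ and the minimality of $C$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\widetilde D(a):=\widetilde R-R(a)$, with $\widetilde R$ as in Definition~\ref{def:seed}. The difference $D(a)-\widetilde D(a)=R(0)-\widetilde R$ does not depend on the attack, so
\begin{equation}
\Prob\big(|D(a)-\widetilde D(a)|>\eta\big)=J .
\label{eq:jit}
\end{equation}

Given $\theta$, the transition laws from a common state under $a_t$ and $\bar a_t$ are Gaussians with covariance $s^2I$ and means at most $\Lambda\delta$ apart. By the chain rule for relative entropy and Pinsker's inequality, the two path laws are within total variation $\Lambda\delta\sqrt T/(2s)\le\epsilon/4$. On a common state path, the two returns differ by at most $\Lambda\delta T\le\eta$. Given $\theta$, the variable $\widetilde R$ is independent of the attacked path. Hence, for every $\alpha$,
\begin{equation}
\Prob\big(\widetilde D(a)>\alpha+\eta\big)-\tfrac\epsilon4
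\le\Prob\big(\widetilde D(\bar a)>\alpha\big)
\le\Prob\big(\widetilde D(a)>\alpha-\eta\big)+\tfrac\epsilon4 .
\label{eq:round}
\end{equation}
By Theorem~\ref{thm:trellis}(a) and the same conditional independence, the law of $R_i-\widehat R_i(\bar a)$ is within total variation $\epsilon/4$ of the law of $\widetilde D(\bar a)$.

For fixed $\bar a$, the variables $R_i-\widehat R_i(\bar a)$ are i.i.d. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that an empirical distribution function of $N$ such variables deviates somewhere by more than $u$ with probability at most $2e^{-2Nu^2}$. It applies to the value $+\infty$ after composing with $\arctan$. Use it with $u=\epsilon/4$ for each of the $m^T$ grid attacks and for $|R_i-R_i'|$. The total failure probability is at most $4m^Te^{-N\epsilon^2/8}\le\beta$.

Outside this failure event, $|\widehat J-J|\le\epsilon/4$ and
\[
\big|\hrisk(a,\alpha)-\Prob(\widetilde D(\bar a)>\alpha)\big|\le\epsilon/2\qquad\text{for all }a,\alpha .
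\]
Combining these bounds with \eqref{eq:jit} and \eqref{eq:round} gives \eqref{eq:main}. Each trellis uses at most $TmW$ queries, and its two nominal episodes use at most $2T$. \qed

\subsection{Proof of Theorem~\ref{thm:time}}

\paragraph{An auxiliary decision process.}
Consider a nominal run and an attacked run that share the seed and have independent private noises. The state $y=(x^0,x^a,z,k)$ records both runs, their reward gap and the number of strikes used. Each increment of $z$ is rounded to a multiple of $\eta/T$, so the total rounding error is at most $\eta$. The actions are the points of $\BB_\delta$, with only $0$ allowed when $k=K$. The terminal payoff is $\mathbf 1\{z>\alpha+2\eta\}$. Let $V_t$ be the optimal value function, which is measurable because there are finitely many actions. Put $V:=\E V_0(x_0,x_0,0,0)$.

For $a\in\Aadv(K,b)$, the sequence $\bar a$ is an admissible strategy. By \eqref{eq:jit} and \eqref{eq:round},
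\begin{equation}
\risk(a,\alpha+5\eta)\le\Prob\big(\widetilde D(\bar a)>\alpha+3\eta\big)+J+\tfrac\epsilon4\le V+J+\tfrac\epsilon4 .
\label{eq:Vlow}
\end{equation}

Now suppose that a common barrier exists. Follow an optimal strategy, and add a third run, which is nominal and uses all the noise of the attacked run. Let $\hat x_t$ be the augmented state of this synchronous pair, and let $D$ be its final gap.

At time $t$, the actions chosen up to and including $t$, padded with zeros, form one of finitely many attacks in $\Aadv(K,b)$. Almost surely, each of these attacks produces an augmented state in its own support. The drift condition therefore holds almost surely at $\hat x_t$ for the chosen action. Since the next noise is independent of the past,
\[
\E B(\hat x_{t+1},t+1)\le\kappa\,\E B(\hat x_t,t)+b_3 .
\]
Iterating and applying Markov's inequality gives $\Prob(D>\alpha)\le1-\rho$. Outside an event of probability $J$, the two nominal returns differ by at most $\eta$, and then $z>\alpha+2\eta$ implies $D>\alpha$. Thus
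\begin{equation}
V\le1-\rho+J .
\label{eq:Vup}
\end{equation}
By \eqref{eq:Vlow} and \eqref{eq:Vup}, it remains to compute $V$ within $\epsilon/2$.

\paragraph{Computing the value.}
Put $h':=s\epsilon/(8T)$. Let $X_0$ consist of $M$ independent initial states. At time $t$, make $M$ independent draws of $(\xi_t,n_t)$ and of the two private noises. For each draw, do the following.
\begin{enumerate}
\item Query all $x\in X_t\cap\cS$ and all $a\in\BB_\delta$.
\item Cluster the values $g_t(x,a,\xi_t)$ greedily at radius $h'$.
\item Add $n_t$ and either scaled private noise to each center.
\end{enumerate}
The resulting states form $X_{t+1}$. Frozen runs are represented by one extra symbol. Each draw gives every pair $(y,a)$ over $X_t$ a successor, in which both values of $g_t$ are replaced by their centers. Define $\widehat V_t$ by backward induction, averaging over the $M$ successors and maximizing over $a$. Let $\widehat V$ be the average of $\widehat V_0(x,x,0,0)$ over the $M$ initial states.

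Given the earlier layers, the $M$ successors of a fixed pair $(y,a)$ are i.i.d. The clustering does not depend on the private noises, and it moves each of two Gaussian means by at most $h'$. The law of a successor is therefore within total variation $h'/s=\epsilon/(8T)$ of the true transition law.

Apply Hoeffding's inequality to the fixed function $V_{t+1}$. Its average over the successors deviates from its mean by more than $\epsilon/(8T)$ with probability at most $2\exp(-M\epsilon^2/(32T^2))$. The same holds for the initial average of $V_0$. For every loop we have $|X_t|\le M(2Mm)^t$, so there are at most $(Mm\Gamma)^{O(T)}$ averages in total. Some $M$ polynomial in $\Gamma$ and $n_a$ makes the total failure probability at most $\beta$. Outside the failure event, backward induction gives $|\widehat V_t-V_t|\le(T-t)\epsilon/(4T)$. Hence $|\widehat V-V|\le\epsilon/2$.

\paragraph{Running time.}
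For the analysis only, take $L'=O(\ln\Gamma)$ with $e^{-\lambda L'}\Delta\le h'/2$. Group the centers of one draw by the noises used in their last $L'-1$ steps, and by their initial state if $t<L'-1$. Lemma~\ref{lem:entropy} applies to each group, so
\[
|X_{t+1}|\le(2M)^{L'+1}e^{H(L',h')}=\exp\big(O(\ln^2\Gamma)\big).
\]
The numbers of actions, gap values and budget values are polynomial in $\Gamma$. Clustering and dynamic programming take time polynomial in these sizes and linear in $n_s$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Upper bound.}
Apply Theorem~\ref{thm:main} with $s=1$, $\eta=1/8$, $\epsilon=0.02$ and $\beta=0.1$. On its event of validity, $\widehat J\le0.015$. So $\max_a\hrisk(a,1/4)$ is at most $0.335$ in the first case and at least $0.415$ in the second. We can take $L=O(\ln A)$, which gives $\ln Y=(1+o(1))\ln A$. All factors of the query bound other than $e^{H(L,h)}$ are polynomial in $A$.

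\paragraph{A leaky shift register.}
Let $K:=T-1$ and $n_s:=dK$. Write $x=(x^{(0)},\dots,x^{(K-1)})$ with blocks in $\R^d$. Take $x_0=0$ and
\[
g_t(x,a,\xi):=\big(a,\ e^{-\lambda}x^{(0)},\dots,e^{-\lambda}x^{(K-2)}\big).
\]
Then \eqref{eq:modes} holds with $\psi_t=a$. Let $\cS$ be the ball of radius $A^2$. An attack displaces the state by at most $A\sqrt K$, and each coordinate of the accumulated noise has variance at most $K\sigma^2$. A run therefore leaves $\cS$ with probability $o(1)$, uniformly over attacks and over $\sigma\le A$. Only the reward $r_K$ will be nonzero.

Put $w:=\ln^2A$. Let $\mathcal V$ be the set of nonzero integer vectors $v$ whose entries in block $i$ lie in $[0,Ae^{-\lambda i}/(w\sqrt d)]$. The attack $a_{K-1-i}=e^{\lambda i}wv^{(i)}$ is admissible and displaces $x_K$ by exactly $wv$. Moreover,
\begin{equation}
\ln(|\mathcal V|+1)\ge d\sum_{i<K}\big(\ln A-\lambda i-\ln(w\sqrt d)\big)=(1-o(1))\frac d{2\lambda}\ln^2A .
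\label{eq:keys}
\end{equation}

\paragraph{The case $\sigma=1$.}
Compare the reward $0$ with the reward $-\mathbf 1\{\|x-wv\|_\infty<w/2\}$, where $v$ is uniform in $\mathcal V$. With probability $1-o(1)$, all noise coordinates at time $K$ are smaller than $w/2$ in absolute value. In the second system, the jitter is therefore $o(1)$, and the attack for $v$ has $D=1$ with probability $1-o(1)$.

The boxes are disjoint, so $Q$ queries to the zero reward meet at most $Q$ of them. The two transcript laws are within total variation $Q/|\mathcal V|$. Hence $Q\ge0.8|\mathcal V|$, and \eqref{eq:keys} gives the claim.

\paragraph{General $\sigma$.}
Choose a prime $q$ with $A<q\le4A$. Let $\xi$ be uniform on $[0,qw)^{n_s}$. For $f:\mathbb Z_q^{n_s}\to\{0,1\}$, set
\[
r_K(x,a,\xi):=f\big(\lfloor(x+\xi)/w\rfloor\bmod q\big).
\]
Resampling the private noise changes the cell with probability at most $n_s\sqrt{2K}/w=o(1)$. So the jitter is $o(1)$ for every $f$.

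The nominal cell is uniform and independent of the position within the cell. Up to $o(1)$, the probability of $D=1$ under any attack is therefore an average of the numbers
\[
F(u):=q^{-n_s}\sum_zf(z)\big(1-f(z+u)\big),\qquad u\in\mathbb Z_q^{n_s}.
\]
For the attack associated with $v\in\mathcal V$, it is $F(v)+o(1)$.

In the first ensemble, $f$ is uniformly random. Then $\E F(u)\le1/4$, and changing one value of $f$ changes $F(u)$ by at most $2q^{-n_s}$. By McDiarmid's inequality and a union bound, $\max_uF(u)\le0.28$ with probability $1-o(1)$.

In the second ensemble, draw $v$ uniformly from $\mathcal V$. On each line $\{z_0+jv:0\le j<q\}$, with a fixed choice of $z_0$, put $f(z_0+jv):=c+j\bmod2$, where $c$ is an independent fair bit for that line. Then $F(v)\ge(q-1)/(2q)$.

A query reveals at most one value of $f$. In both ensembles, new values are independent fair bits until two distinct queried cells lie on a common line in direction $v$. Fix the coins of the procedure and a string of answers, which fixes its queries. A pair of distinct cells lies on such a line for at most $q-1$ vectors $v$. The transcript laws are thus within total variation $\binom Q2q/|\mathcal V|$. This distance must be at least $0.8-o(1)$, so $Q\ge\sqrt{|\mathcal V|/q}$ for large $A$. Now apply \eqref{eq:keys}. \qed

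\subsection{Proof of Theorem~\ref{thm:pairs}}

\paragraph{The loops.}
Let $n:=2K$, $\cS:=[-2,2]^{2n}$, $x_0:=0$ and $\sigma:=(2\ln(80nK))^{-1/2}$. Write a state as $x=(x',x'')\in\R^n\times\R^n$. Signs are taken coordinatewise, with $\sgn0=1$. Let $\xi=(P,U)$ be uniform on $\{\pm1\}^n\times\{\pm1\}^n$. The loop $\cM_0$ has zero reward and
\[
g_t(x,a,\xi):=(P,\ |a|U).
\]

A member of $\mathcal F$ is indexed by a key $(k_0,\dots,k_{K-1})\in\{\pm1\}^K$ and maps $f_1,\dots,f_K$ from $\{\pm1\}^n$ to itself. Every state is \emph{live} at time $0$. At time $t\ge1$, a state is live if $\sgn x''=f_t(\sgn x')$. If $t<K$, the state is live and $ak_t>0$, then
\begin{equation}
g_t(x,a,\xi):=\big(P,\ |a|f_{t+1}(P)\big).
\label{eq:tag}
\end{equation}
Otherwise $g_t$ is as in $\cM_0$. The only nonzero reward is $-1$, earned at a live state at time $K$.

\paragraph{Part (a).}
With probability at least $1-4nKe^{-1/(2\sigma^2)}=0.95$, all noise coordinates in the first $K$ steps are smaller than $1$ in absolute value. The attack $a_t=k_t$ then keeps the state live and inside $\cS$ up to time $K$. In the nominal run, $\sgn x''_K$ is uniform and independent of $x'_K$. That run is therefore penalized with probability at most $2^{-n}$.

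\paragraph{Part (b).}
All the loops satisfy Assumption~\ref{ass:lip} with $\Lambda=\sqrt n$. Let $I$ indicate that \eqref{eq:tag} is used. Then $\psi_t:=\sqrt{2n}\,|a|\,(I,1-I)$ satisfies \eqref{eq:modes} for every $\lambda$, with $A=\sqrt{2n}$. With $s=\sigma$, the jitter is at most $2^{1-n}<0.01$. Take $L=3$, $\eta=1/8$ and $\epsilon=0.02$, and let $\lambda\to\infty$ in \eqref{eq:H}. The query bound of Theorem~\ref{thm:main} is then polynomial in $K$.

\paragraph{Part (c).}
Run the procedure on $\cM_0$ with $Q\le2^K/10$ queries, and let $(P_i,U_i)$ be the draw of $\xi$ in query $i$. Independently draw a uniform key $k$ and uniformly random maps $f_t^\circ$.

We assign words to some of the queries with $a\ne0$ and $t<K$. At time $0$, the word is $\sgn a$. At time $t\ge1$, suppose that the attacked state has the sign pattern $(P_j,U_j)$ of an earlier query $j$ at time $t-1$ that has a word. Take the first such $j$, and append $\sgn a$ to its word. Words do not depend on $k$ or $f^\circ$. Call a query \emph{keyed} if its word is a prefix of $k$.

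Consider three bad events.
\begin{enumerate}
\item Some $P_i$ equals an earlier $P_j$, or equals $\sgn x'$ for a state submitted in queries $1,\dots,i$. This has probability at most $3Q^22^{-n}\le0.03$.
\item Some state submitted at a time $t\ge1$ has $\sgn x''=f_t^\circ(\sgn x')$. This has probability at most $2Q2^{-n}\le0.02$.
\item Some word equals $k$. This has probability at most $Q2^{-K}\le0.1$.
\end{enumerate}

Now simulate a uniformly random member of $\mathcal F$ with key $k$ and the same draws, sampling $f$ lazily. A value first needed for a liveness test is read from $f^\circ$. A value $f_{t+1}(P_i)$ first needed in \eqref{eq:tag} is set to $U_i$. This simulation has the correct law, because $U_i$ is fresh and does not otherwise enter the answer to that query: the nominal branch multiplies it by zero.

Suppose that no bad event occurs. By induction over the queries, the following three statements hold.
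\begin{itemize}
\item A state submitted at time $t\ge1$ is live exactly when its sign pattern is $(P_j,U_j)$ for an earlier keyed query $j$ at time $t-1$.
\item Rule \eqref{eq:tag} is used exactly at the keyed queries, and always at a new argument $P_i$. It therefore returns the same successor as $\cM_0$.
\item No state submitted at time $K$ is live, so all rewards are zero.
\end{itemize}
The two transcripts thus coincide with probability at least $0.85$. The acceptance probability averaged over $\mathcal F$ is at least $0.9-0.15=0.75$, so it is at least $0.75$ for some member. \qed

\end{document}
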